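# What Does Competition Pin? Midpoints, Switch Premia, and Entry Stability in Multi-Outcome Prediction Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-outcome prediction market run on order books shows one ask and one bid per outcome. Zang, Andrade, and Nakajima (2026) prove that, with three equally likely outcomes and symmetric quotes, contestable entry fixes the premium on switch trades and leaves a common quote level free. We keep their pickoff-proof quotes and their common log-concave demand tail, and remove the symmetry restriction. We classify all entry-stable configurations for any $n\ge3$, any full-support prior, and any positive trader masses and posting costs. Stability reduces to $n$ zero-profit equations, $2n$ first-order inequalities, and a cap on margins, although revenue need not be concave. Each vector of midpoints supports at most one stable configuration. Under a cost bound that coincides with theirs in their setting, the stable set has dimension exactly $n$, and neither the premia nor the normalized probabilities are determined. In their own market, the symmetric configurations are the only ones with a free level: at every other stable configuration, the switch prices determine all quotes. When costs are low, the stable set is an $n$-cube, even if each direction has its own demand curve, provided that revenue increases at small premia.

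## 1. Introduction

A prediction market is useful because its prices can be read as probabilities. The logarithmic market scoring rule (LMSR) of Hanson (2003) produces a probability vector by construction. A central limit order book (CLOB) produces a separate bid and ask for each outcome, and only competition among makers ties these numbers together.

Zang, Andrade, and Nakajima (2026), henceforth ZAN, give a model of that competition. Makers commit quotes before a public shock and place them where informed traders cannot pick them off. They recover a fixed posting cost from behavioral traders, who trade *switches*: they buy one outcome and sell another. Theorem 1 of ZAN treats three equally likely outcomes and assumes that all books carry the same ask margin and the same bid margin. The configurations that survive entry then form a segment. Along it, every traded switch carries one premium $s^*$ and all quotes move together, a freedom that ZAN call the *gauge*.

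Makers on different outcomes, however, have no reason to choose the same margins. This raises three questions.

First, *which configurations survive entry when symmetry is not imposed?* Second, *does competition still fix the premium and leave the level free?* Third, *is the displayed probability still indeterminate after normalization?* The symmetric theorem cannot settle the last question, since every symmetric configuration has equal midpoints and so normalizes to the uniform distribution.

**Contributions.** We answer the three questions for every $n\ge3$, with an arbitrary full-support prior and arbitrary positive trader masses and posting costs. As in ZAN, quotes must be pickoff-proof, and traders in all directions share one tail with a decreasing log-concave density.

First, we give a finite description of the whole stable set (Theorem 1(i)). The main step is an inequality that bounds the gain from any undercut, however large, by a combination of marginal revenues with one coefficient per quote.

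Second, we show that the midpoints determine a stable configuration and, under an explicit cost bound, can vary in all $n$ directions (Theorem 1(ii)–(iii)). Competition therefore does not fix the premia. Given the switch prices, it does fix the level, unless every book buys exactly as much as it sells in expectation (Theorem 1(iv)). When the outcomes are ex ante identical, that exception consists precisely of the symmetric configurations (Theorem 2). The theorem of ZAN thus describes an exceptional segment in a three-dimensional set.

Third, under the same cost bound, the normalized midpoints cover an open subset of the probability simplex. With ex ante identical outcomes, we determine the range of each premium and of the display to first order as the posting cost tends to zero (Corollary 1).

§3 describes the market, §4 classifies the stable configurations, and §5 allows direction-specific demand at low costs. The appendix contains all proofs.

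### 1.1 A Three-Outcome Example

Take the market of ZAN, and let $s^\ddagger$ be the premium that a monopolist would charge. Consider the following margins over the no-pickoff bounds.

| Book | Ask margin | Bid margin |
|---|---|---|
| 1 | $\alpha$ | $0$ |
| 2 | $0$ | $\alpha$ |
| 3 | $\beta$ | $\beta$ |

Buying outcome 1 and selling outcome 2 carries the premium $2\alpha$, while the reverse switch carries none. Books 1 and 2 earn equal revenue, and a suitable $\beta<\alpha/2$ gives book 3 the same revenue. Let the posting cost equal this amount.

If $2\alpha$ is slightly above $s^\ddagger$, an entrant would like to make the expensive switch cheaper. But each of its legs also serves a switch priced well below $s^\ddagger$, and a cut loses more there than it gains. Proposition 1 confirms that no entry is profitable. Free entry can therefore leave one switch priced at fair value and its reverse priced above the monopoly level.

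## 2. Background and Related Work

The paper draws on three literatures. For each, we identify the nearest result and what changes here.

**Prediction-Market Prices.** Manski (2006) asks what a prediction-market price reveals when traders disagree. The indeterminacy studied here comes from the supply side and is present even though all makers share one prior. Our direct antecedent is ZAN. We take from them the market, the stability concept, and the fact that switch prices identify quotes up to a common translation (their Lemma 5). We also use the proportional undercut from the proof of their Theorem 1. They state that theorem only for symmetric configurations, and our results agree with it on that class.

**Contestable Markets and Complements.** Entry stability is a form of price sustainability (Panzar and Willig, 1977; Baumol, Panzar, and Willig, 1982). Mirman, Tauman, and Zang (1986) show that, with separable costs, only average-cost prices can be sustainable. The book-by-book zero-profit condition in our Lemma 1 is the counterpart of that result. The welfare comparison in Theorem 2(iv) is a standard Ramsey-pricing argument; Baumol, Bailey, and Willig (1977) study the link between Ramsey prices and sustainability.

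The two legs of a switch are perfect complements in the sense of Cournot (1838). Babaioff, Blumrosen, and Nisan (2016) study Nash pricing on networks of such complements, where each seller holds a monopoly on one good. In our market each seller sets two prices, pays one fixed cost, and can be displaced by entry.

**Competitive Market Making.** In Glosten and Milgrom (1985), the bid and the ask break even separately. The same holds in the single-asset game of Onger and Foscari (2026), where the mid-price determines the equilibrium quotes and several mid-prices can be self-consistent. Our parametrization by midpoints resembles theirs, but the source of multiplicity differs. A posting cost shared by two quotes gives only one break-even equation per book, and switch demand couples the equations of different books.

## 3. Market and Information Structure

An event has $n\ge3$ outcomes and a common prior $p$ with every $p_i>0$. Claim $X_i$ pays one dollar if outcome $i$ occurs and nothing otherwise. The model is that of ZAN (§5.1–5.2), with the number of outcomes, the prior, the trader masses, and the costs left free.

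### 3.1 Timing

*$t=0$: quoting.* Makers post two-sided books that cannot be revised. A book on outcome $i$ costs $\kappa_i>0$.

*$t=1$: information and trade.* With probability $p_k$, a common shock favors outcome $k$ and moves the posterior to
$$\mu=(1-\nu)p+\nu e_k,$$
where $\nu\in(0,1)$ and $e_k$ is the $k$th unit vector. Informed traders act first, on an LMSR that plays no further role here. Tail-demand traders then trade against the books.

*$t=2$: settlement.* The claims pay out.

### 3.2 Participants and Information

**Market Makers.** Makers are risk neutral. As in ZAN, every quote, including an entrant's, must be pickoff-proof: no ask lies below a possible posterior value, and no bid lies above one. A book on outcome $i$ therefore has ask and bid
$$A_i=(1-\nu)p_i+\nu+a_i,\qquad B_i=(1-\nu)p_i-b_i,$$
with *margins* $a_i,b_i\ge0$. Books must also be *feasible*, meaning $A_i\le1$ and $B_i\ge0$. Lowering margins preserves feasibility.

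**Tail-demand Traders.** When the shock favors $i$, traders arrive for each switch $i\to j$ with $j\ne i$, which buys $X_i$ and sells $X_j$. Each leg executes at the best posted quote, and ties are split evenly. If $m=(a,b)$ is the vector of best margins, the switch price $A_i-B_j$ exceeds the fair value $\mu_i-\mu_j$ by the *premium*
$$s_{ij}=a_i+b_j.$$
The ex ante volume of this direction is $w_{ij}H(s_{ij})$. The mass $w_{ij}>0$ includes the probability that the direction is active. The tail $H(y)$ is the fraction of traders who overvalue the switch by at least $y$.

**Assumption 1** (Tail-demand distribution). The tail is $H(y)=\int_y^{\bar y}f$ on $[0,\bar y]$ and zero beyond $\bar y>0$, where

(i) *(shape)* $f$ is positive, continuously differentiable, log-concave, and strictly decreasing on $[0,\bar y)$;

(ii) *(support)* $\bar y\le2(1-\nu)\min_ip_i$.

Clause (i) is the shape condition of ZAN. Clause (ii) is their support ceiling: nobody values a switch above the total probability $\mu_i+\mu_j$ of its two outcomes.

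**Revenue.** Write $\varphi(s)=sH(s)$, and let $s^\ddagger$ be its maximizer, which is unique by Lemma 2. The expected ask and bid volumes of outcome $i$ are
$$V_i^a=\sum_{j\ne i}w_{ij}H(s_{ij}),\qquad V_i^b=\sum_{j\ne i}w_{ji}H(s_{ji}).$$
Each executed leg earns its margin in expectation. Revenue on outcome $i$ and total revenue are therefore
$$R_i(m)=a_iV_i^a+b_iV_i^b,\qquad \Phi(m)=\sum_iR_i(m)=\sum_{i\ne j}w_{ij}\varphi(s_{ij}).$$
We also write
$$W_i^a=\sum_{j\ne i}w_{ij},\qquad W_i^b=\sum_{j\ne i}w_{ji},\qquad \bar\kappa_i=\tfrac12\big(W_i^a+W_i^b\big)\varphi(s^\ddagger).$$

**The Display.** The *skew* of book $i$ is $d_i=a_i-b_i$. The book's midpoint is $(1-\nu)p_i+\frac\nu2+\frac{d_i}2$, so skews and midpoints determine each other. The *display* $\pi$ is the midpoint vector, shifted by a common constant so that it sums to one:
$$\pi_i=(1-\nu)p_i+\frac\nu n+\frac12\Big(d_i-\frac1n\sum_kd_k\Big).\tag{1}$$
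A common translation of all quotes does not change $\pi$.

**The Uniform Market.** We call the market *uniform* if $p_i=1/n$, $w_{ij}=w$, and $\kappa_i=\kappa$ for all $i\ne j$. Every $\bar\kappa_i$ then equals $\bar\kappa=(n-1)w\varphi(s^\ddagger)$. The market of ZAN is the uniform market with $n=3$, $\nu=\frac32\sigma$, and $w=z^{(3)}/6$. Their cost condition, Assumption 4(ii), is exactly $0<\kappa<\bar\kappa$.

## 4. Multi-Outcome Market Model

We first reduce the entry problem to a maximization of total revenue over a box. We then show that first-order conditions decide this maximization, and use them to describe the stable set.

### 4.1 Entry and Undercutting

**Definition 1** (Contestable entry stability; ZAN). A finite collection of books is *stable* if every outcome has a book, every book covers its posting cost in expectation, and no outside maker can earn positive expected profit by adding finitely many books.

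**Lemma 1** (Reduction to a full entrant). *A collection of books with best margins $m$ is stable if and only if it has exactly one book per outcome and*
$$R_i(m)=\kappa_i\ \text{ for all }i,\qquad \Phi(x)\le\Phi(m)\ \text{ for all }0\le x\le m.\tag{2}$$
*The same holds if each $w_{ij}H$ is replaced by an arbitrary continuous, nonincreasing, nonnegative demand curve $D_{ij}$.*

An entrant who undercuts some books sends extra volume to the remaining ones. She can capture that benefit by entering on those outcomes too, so only entry on all outcomes needs to be checked. See §A.1 for the proof. From now on we identify a stable collection with its margins and write $\mathcal E$ for the set of stable $m$.

Condition (2) still contains a continuum of inequalities. The next lemma records the properties of $\varphi$ that reduce them to finitely many.

**Lemma 2** (Shape of switch revenue). *Under Assumption 1, there is $s^\ddagger\in(0,\bar y)$ such that $\varphi'>0$ on $[0,s^\ddagger)$ and $\varphi'<0$ on $(s^\ddagger,\bar y)$. Moreover:*

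(i) *$2s^\ddagger<\bar y$;*

(ii) *$\varphi$ is strictly concave on $[0,s^\ddagger]$, and $\varphi'(s)/(s^\ddagger-s)$ is nonincreasing on $[0,s^\ddagger)$;*

(iii) *$-\varphi'(s)/(2s^\ddagger-s)$ is nondecreasing on $[s^\ddagger,2s^\ddagger)$.*

See §A.2 for the proof. We will show that stable margins are at most $s^\ddagger$, so that premia are at most $2s^\ddagger$. Revenue need not be concave on that range. For a standard Gaussian tail truncated far out, $2s^\ddagger\approx1.50$, while $\varphi$ is convex beyond $\sqrt2$. The following inequality takes the place of concavity.

**Lemma 3** (Leg-by-leg bound on undercutting). *Maintain Assumption 1. Let $0\le\delta\le a<s^\ddagger$ and $0\le\varepsilon\le b<s^\ddagger$, and put*
$$\xi=\delta+\frac{\delta^2}{2(s^\ddagger-a)},\qquad \eta=\varepsilon+\frac{\varepsilon^2}{2(s^\ddagger-b)}.$$
*Then*
$$\varphi(a+b)-\varphi(a+b-\delta-\varepsilon)\ \ge\ \varphi'(a+b)\,(\xi+\eta).\tag{3}$$

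The coefficient $\xi$ depends only on the ask leg, and $\eta$ only on the bid leg. The same coefficients work whether the switch is priced below or above the monopoly premium. Inequality (3) can therefore be summed over all directions that share a leg. See §A.3 for the proof.

### 4.2 The Stable Set

Define the marginal revenues
$$G_i^a=\frac{\partial\Phi}{\partial a_i}=\sum_{j\ne i}w_{ij}\varphi'(s_{ij}),\qquad G_i^b=\frac{\partial\Phi}{\partial b_i}=\sum_{j\ne i}w_{ji}\varphi'(s_{ji}).$$
Call $m$ *balanced* if $V_i^a=V_i^b$ for every $i$. Write $d_i^+$ and $d_i^-$ for the positive and negative parts of $d_i$.

**Theorem 1** (Competition pins the spreads given the midpoints). *Let $n\ge3$, let the prior, masses, and costs be arbitrary and positive, and maintain Assumption 1.*

(i) *(Classification.) A vector $m$ is stable if and only if, for every $i$,*
$$0\le a_i,b_i\le s^\ddagger,\qquad R_i(m)=\kappa_i,\qquad G_i^a(m)\ge0,\qquad G_i^b(m)\ge0.\tag{4}$$

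(ii) *(Midpoints determine the quotes.) No two stable configurations have the same midpoint vector. The set $\mathcal E$ is compact, and $m\mapsto d$ is a homeomorphism of $\mathcal E$ onto a subset of $\mathbb R^n$.*

(iii) *(All midpoints can move.) Suppose $\kappa_i<\bar\kappa_i$ for every $i$. A stable configuration with skew $d$ exists whenever, for every $i$, $|d_i|\le s^\ddagger/2$ and*
$$W_i^a\varphi(d_i^+)+W_i^b\varphi(d_i^-)\ \le\ \kappa_i\ \le\ \bar\kappa_i-H(s^\ddagger)\big(W_i^ad_i^-+W_i^bd_i^+\big).\tag{5}$$
*These conditions hold for all $d$ near $0$. Consequently, $\mathcal E$ has dimension exactly $n$. The stable displays contain a nonempty relatively open subset of the simplex, and the stable premium matrices contain a homeomorphic copy of $[0,1]^{n-1}$.*

(iv) *(When the level is free.) Let $m\in\mathcal E$. If $m$ is not balanced, no other stable configuration has the same switch prices. If $m$ is balanced, the stable configurations with the same switch prices are exactly the translates $(a+c\mathbf 1,b-c\mathbf 1)$ with nonnegative margins.*

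Each book has two margins and one cost to cover. A maker can shift that burden between her ask and her bid, and the other books then adjust their spreads to break even again. Entry need not undo the change. Restoring the old quotes requires raising a margin, and a quote with a higher margin attracts no flow.

A common translation, by contrast, allows no adjustment of spreads. It pays $c$ more on each unit that a book sells and $c$ less on each unit that it buys, so it preserves zero profit only when the two volumes agree. See §A.4 for the proof.

### 4.3 The Uniform Market: Premium, Level, and Display

In the uniform market with $\kappa\le\bar\kappa$, let $s^*\in(0,s^\ddagger]$ solve $(n-1)w\varphi(s^*)=\kappa$. By (4), the symmetric stable configurations form the segment
$$\Gamma=\big\{(\alpha\mathbf 1,(s^*-\alpha)\mathbf 1):0\le\alpha\le s^*\big\}.$$
For $n=3$, this is the set found by ZAN. The next theorem locates it within $\mathcal E$.

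**Theorem 2** (The symmetric segment is exceptional). *Consider the uniform market under Assumption 1. If $\kappa>\bar\kappa$, then $\mathcal E$ is empty. If $\kappa=\bar\kappa$, then $\mathcal E=\Gamma$. If $\kappa<\bar\kappa$, put*
$$\rho=\min\big\{s^*,\ s^\ddagger(1-\kappa/\bar\kappa)\big\}>0,$$
*which equals $s^*$ whenever $\kappa\le\bar\kappa/2$. The following then hold.*

(i) *(Skews.) Every $d\in[-\rho,\rho]^n$ is the skew of exactly one stable configuration.*

(ii) *(Level.) A stable configuration is balanced if and only if it lies in $\Gamma$. Every other stable configuration is determined by its switch prices. The stable premium matrices contain a homeomorphic copy of $[0,1]^n$.*

(iii) *(Display.) Every probability vector $\pi$ with $\max_i\pi_i-\min_i\pi_i\le\rho$ is the display of a stable configuration.*

(iv) *(Premium floor.) In every stable configuration, the average of the $n(n-1)$ premia is at least $s^*$. Traders' subjective surplus, $w\sum_{i\ne j}\int_{s_{ij}}^{\bar y}H$, is at most its value on $\Gamma$. In each case, equality holds only on $\Gamma$.*

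Thus $\Gamma$ is the whole stable set only at the endpoint $\kappa=\bar\kappa$, where even a monopolist just breaks even. At every cost that ZAN consider, $s^*$ is the lowest average premium that competition can deliver, and other stable outcomes exist. See §A.5 for the proof.

The example of §1.1 shows how far apart individual premia can be.

**Proposition 1** (A stable premium above the monopoly premium). *In the uniform market with $n=3$, for every $w>0$ and every tail satisfying Assumption 1, there are a cost $\kappa\in(0,\bar\kappa)$ and a stable configuration with $s_{21}=0$ and $s_{12}>s^\ddagger$.*

In particular, the inequalities in (4) cannot be replaced by the simpler requirement that every premium lie on the increasing branch of $\varphi$. See §A.6 for the proof.

## 5. Direction-Specific Demand Extension

Lemma 3 uses the fact that all directions share one tail. When costs are low, all stable premia lie where revenue is increasing, and the common tail is no longer needed. In this case we can also determine the global shape of $\mathcal E$.

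Write $r_i=a_i+b_i$ for the total margin of book $i$, and $\theta_i=a_i/r_i$ for the share charged on the ask.

**Proposition 2** (The stable set is a cube at low cost). *Drop Assumption 1, and give each direction $i\to j$ any continuous, nonincreasing, nonnegative demand curve $D_{ij}$. Suppose that, for some $T\in(0,(1-\nu)\min_ip_i]$, every function $sD_{ij}(s)$ is strictly increasing on $[0,2T]$ and*
$$0<\kappa_i<T\min\Big\{\sum_{j\ne i}D_{ij}(2T),\ \sum_{j\ne i}D_{ji}(2T)\Big\}\quad\text{for all }i.\tag{6}$$
*Then $m\mapsto\theta$ is a homeomorphism of $\mathcal E$ onto $[0,1]^n$, and every stable configuration has $r_i<T$ for all $i$.*

Each book may therefore divide its margin between its two sides in any proportion, independently of the others. In the uniform market, $\Gamma$ is the diagonal of this cube. See §A.7 for the proof.

**Corollary 1** (Size of the indeterminacy). *Consider the uniform market under Assumption 1 with $\kappa<\bar\kappa/2$, and let $T_0\in(0,s^\ddagger/2)$ solve $\varphi(2T_0)=2\varphi(s^*)$. Then $\mathcal E$ is homeomorphic to $[0,1]^n$, and the following hold.*

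(i) *(Premia.) As $m$ ranges over $\mathcal E$, each premium $s_{ij}$ ranges over an interval $[0,s_{\max}]$ with $2s^*\le s_{\max}\le2T_0$.*

(ii) *(Displays.) Every probability vector with $\max_i\pi_i-\min_i\pi_i\le s^*$ is a stable display, and every stable display has $\max_i\pi_i-\min_i\pi_i\le T_0$.*

(iii) *(Sharpness.) $T_0/s^*\to1$ as $\kappa\downarrow0$ with the other primitives fixed.*

To first order in the cost, a given premium can be anything between zero and twice its symmetric value. Two equally likely outcomes can be displayed a full $s^*$ apart. See §A.8 for the proof.

## 6. Conclusion and Open Directions

With a common log-concave tail, contestable entry determines a book's spread once all midpoints are given. Under the cost bound of Theorem 1(iii), it leaves the midpoints free in all $n$ directions. This freedom changes the prices that traders pay, and it survives normalization of the display. In the uniform market, the common gauge acts only on the symmetric segment, which is also the best stable outcome for traders.

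Four questions remain. (i) With heterogeneous costs, we show only that $\kappa_i<\bar\kappa_i$ suffices for existence; we have the exact threshold in the uniform market. (ii) We identify $\mathcal E$ as a cube only at low costs, and do not know whether it is always connected. (iii) With direction-specific tails and high costs, Lemma 1 still applies, but we have no finite description. (iv) Stability does not say which configuration makers reach, and a model with requoting might select among them.

## A. Proofs

Inequalities and minima between vectors are taken coordinate by coordinate. We use three facts.

**(M)** *If $x\le m$ and the two vectors agree on both margins of book $i$, then $R_i(x)\ge R_i(m)$.* This holds because demand is nonincreasing and margins are nonnegative.

**(T)** *Two margin vectors have the same premia if and only if they differ by $(c\mathbf 1,-c\mathbf 1)$ for some $c$* (ZAN, Lemma 5). Indeed, suppose $\Delta a_i+\Delta b_j=0$ for all $i\ne j$. Given $i\ne k$, choose $j\notin\{i,k\}$ to get $\Delta a_i=\Delta a_k$. Calling the common value $c$, we obtain $\Delta b_j=-c$ for all $j$. The converse is immediate.

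**(PM)** *Let $F:\prod_i[l_i,u_i]\to\mathbb R^n$ be continuous, with $F_i\le0$ where the $i$th coordinate equals $l_i$ and $F_i\ge0$ where it equals $u_i$. Then $F$ has a zero.* This is the Poincaré–Miranda theorem; see Kulpa (1997). Intervals with $l_i=u_i$ are allowed, since $F_i$ then vanishes identically.

### A.1 Proof of Lemma 1

*Step 1 (necessity).* Let the collection be stable, with $N_i\ge1$ books on outcome $i$. These books together earn $R_i(m)$, so $R_i(m)\ge N_i\kappa_i$.

Fix $0\le x\le m$ and $q\in(0,1)$. Let an entrant post one book per outcome with margins $qx$, so that the best margins become $qx$. On every leg with a positive margin, she strictly undercuts the standing quote. Legs with zero margin generate no revenue. Her revenue is therefore $\Phi(qx)$, and stability gives $\Phi(qx)\le\sum_i\kappa_i$. Letting $q\uparrow1$,
$$\Phi(x)\le\sum_i\kappa_i\le\sum_iN_i\kappa_i\le\sum_iR_i(m)=\Phi(m).$$
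This proves the second part of (2). At $x=m$, all these inequalities are equalities, so $N_i=1$ and $R_i(m)=\kappa_i$ for every $i$.

*Step 2 (sufficiency).* Suppose there is one book per outcome and (2) holds. Every book then covers its cost. Let an entrant post books on a set $S$ of outcomes, and let $x\le m$ be the resulting best margins.

On each $i\in S$, she earns at most $R_i(x)$ and pays at least $\kappa_i$. For $i\notin S$, fact (M) gives $R_i(x)-\kappa_i\ge0$. Her profit is thus at most
$$\sum_{i\in S}\big(R_i(x)-\kappa_i\big)\le\sum_{i=1}^n\big(R_i(x)-\kappa_i\big)=\Phi(x)-\Phi(m)\le0.$$
Both steps use only that demand is continuous, nonincreasing, and nonnegative. ∎

### A.2 Proof of Lemma 2

*Step 1 (the hazard rate).* On $[0,\bar y)$, put $h=f/H$ and $\gamma=-f'/f$. By Assumption 1(i), $\gamma$ is nonnegative and nondecreasing. Hence
$$\gamma(s)H(s)\le\int_s^{\bar y}\gamma f=-\int_s^{\bar y}f'\le f(s),$$
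so $0\le\gamma\le h$. Differentiation gives
$$h'=h(h-\gamma)\ge0,\qquad (1/h)'=-1+\gamma/h\ge-1.\tag{7}$$
The first inequality is the familiar monotone hazard property (Bagnoli and Bergstrom, 2005).

Now $\varphi'(s)=H(s)\big(1-sh(s)\big)$, and $sh(s)$ is strictly increasing. The function $\varphi$ vanishes at $0$ and $\bar y$ and is positive between them, so it has an interior maximizer $s^\ddagger$. At that point $s^\ddagger h(s^\ddagger)=1$, and the stated signs of $\varphi'$ follow.

*Step 2 (part (i)).* Since $f$ is strictly decreasing,
$$s^\ddagger f(s^\ddagger)=H(s^\ddagger)<(\bar y-s^\ddagger)f(s^\ddagger).$$

*Step 3 (part (ii)).* We have $-\varphi''(s)=f(s)\big(2-s\gamma(s)\big)$. On $[0,s^\ddagger]$, $s\gamma(s)\le sh(s)\le1$, so both factors are positive and nonincreasing. Thus $\varphi'$ is strictly decreasing and convex on this interval. Since $\varphi'(s^\ddagger)=0$, the ratio $\varphi'(s)/(s^\ddagger-s)$ is minus the slope of the chord of $\varphi'$ from $s$ to $s^\ddagger$. By convexity, it is nonincreasing in $s$.

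*Step 4 (part (iii)).* For $s\in[s^\ddagger,2s^\ddagger)$, the second inequality in (7) gives
$$\frac1{h(s)}\ge\frac1{h(s^\ddagger)}-(s-s^\ddagger)=2s^\ddagger-s.$$
The logarithmic derivative of $H(s)/(2s^\ddagger-s)$ is therefore $-h(s)+1/(2s^\ddagger-s)\ge0$. Hence
$$\frac{-\varphi'(s)}{2s^\ddagger-s}=\frac{H(s)}{2s^\ddagger-s}\,\big(sh(s)-1\big)$$
is a product of nonnegative, nondecreasing functions. ∎

### A.3 Proof of Lemma 3

Put $s=a+b<2s^\ddagger$ and $\Delta=\delta+\varepsilon\le s$. The left side of (3) equals $\int_0^\Delta\varphi'(s-v)\,dv$.

*Case 1: $s<s^\ddagger$.* For $v\in[0,\Delta]$, Lemma 2(ii) gives
$$\varphi'(s-v)\ge\varphi'(s)\Big(1+\frac v{s^\ddagger-s}\Big).$$
The integral is thus at least $\varphi'(s)\big(\Delta+\frac{\Delta^2}{2(s^\ddagger-s)}\big)$. Since $\Delta^2\ge\delta^2+\varepsilon^2$ and $s\ge\max\{a,b\}$,
$$\frac{\Delta^2}{s^\ddagger-s}\ge\frac{\delta^2}{s^\ddagger-a}+\frac{\varepsilon^2}{s^\ddagger-b}.$$
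As $\varphi'(s)>0$, inequality (3) follows.

*Case 2: $s\ge s^\ddagger$.* For $v\in[0,\Delta]$,
$$\varphi'(s-v)\ge\varphi'(s)\Big(1+\frac v{2s^\ddagger-s}\Big).$$
If $s-v\ge s^\ddagger$, this is Lemma 2(iii). Otherwise the left side is positive and the right side is not. The integral is thus at least $\varphi'(s)\big(\Delta+\frac{\Delta^2}{2(2s^\ddagger-s)}\big)$. By the Cauchy–Schwarz inequality,
$$\frac{\Delta^2}{2s^\ddagger-s}=\frac{(\delta+\varepsilon)^2}{(s^\ddagger-a)+(s^\ddagger-b)}\le\frac{\delta^2}{s^\ddagger-a}+\frac{\varepsilon^2}{s^\ddagger-b}.$$
As $\varphi'(s)\le0$, inequality (3) follows again. ∎

### A.4 Proof of Theorem 1

Let $Q=[0,s^\ddagger]^{2n}$. By Lemma 2(i), all premia on $Q$ are below $\bar y$. Hence $\Phi$ is continuously differentiable on $Q$, and $H$ is strictly decreasing over the premia that occur there. Every point of $Q$ is also feasible, because
$$s^\ddagger<\bar y/2\le(1-\nu)\min_kp_k\le(1-\nu)\min\{p_i,1-p_i\}.$$

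*Step 1 (necessity in (i)).* Let $m\in\mathcal E$, and let $x$ be obtained by lowering to $s^\ddagger$ every margin that exceeds $s^\ddagger$. A direction with no lowered leg keeps its revenue. In a direction with a lowered leg, the premium falls strictly and ends in $[s^\ddagger,2s^\ddagger]$. Its revenue then rises strictly, because $\varphi$ is strictly decreasing on $[s^\ddagger,\bar y]$, is zero beyond $\bar y$, and $2s^\ddagger<\bar y$. By (2), no leg was lowered, so $m\in Q$.

If $a_i>0$, then (2) gives $G_i^a\ge0$. If $a_i=0$, then $s_{ij}=b_j\le s^\ddagger$ for all $j\ne i$, so again $G_i^a\ge0$. The same argument applies to bids. Lemma 1 supplies the zero-profit equations.

*Step 2 (sufficiency in (i)).* Let $m$ satisfy (4), and take $x=(a-\delta,b-\varepsilon)$ with $0\le x\le m$. If $a_i<s^\ddagger$, define $\xi_i$ from $(a_i,\delta_i)$ as in Lemma 3. If $a_i=s^\ddagger$, set $\xi_i=0$. Define $\eta_j$ from $(b_j,\varepsilon_j)$ in the same way. We claim that, for all $i\ne j$,
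$$\varphi(s_{ij})-\varphi(s_{ij}-\delta_i-\varepsilon_j)\ge\varphi'(s_{ij})(\xi_i+\eta_j).\tag{8}$$

When $a_i,b_j<s^\ddagger$, this is Lemma 3. Suppose $a_i=s^\ddagger$. Every term of $G_i^a$ is then nonpositive, so $G_i^a\ge0$ forces $s_{ij}=s^\ddagger$ for all $j\ne i$. The right side of (8) is zero, and the left side is nonnegative because $s^\ddagger$ maximizes $\varphi$. The case $b_j=s^\ddagger$ is identical.

Multiplying (8) by $w_{ij}$ and summing gives
$$\Phi(m)-\Phi(x)\ge\sum_i\xi_iG_i^a(m)+\sum_j\eta_jG_j^b(m)\ge0.$$
By Lemma 1, $m$ is stable.

*Step 3 (two configurations with the same midpoints).* Suppose that distinct $m,m'\in\mathcal E$ have the same skew, and let $x=\min\{m,m'\}$. After relabeling, we may assume $x\ne m$.

On each book, the margin pairs of $m$ and $m'$ differ by a multiple of $(1,1)$. Hence $x$ agrees on each book with $m$ or with $m'$, and (M) gives $R_i(x)\ge\kappa_i$ for every $i$. But $\Phi(x)\le\Phi(m)=\sum_i\kappa_i$. It follows that $R_i(x)=\kappa_i$ for all $i$, and that $x$ maximizes $\Phi$ on the box $[0,m]$. In particular, $x\in\mathcal E$ by Lemma 1.

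Some book $j$ has both margins strictly smaller in $x$ than in $m$. Suppose that another book $i$ had the same margins in both. Then both volumes $V_i^a$ and $V_i^b$ would be strictly larger at $x$. Since $\kappa_i>0$, book $i$ has a positive margin, and we would get $R_i(x)>\kappa_i$. This is impossible, so $x<m$ in all $2n$ coordinates.

*Step 4 (conclusion of (ii)).* Every coordinate of $x$ can be raised within $[0,m]$, so all marginal revenues at $x$ are nonpositive. By (i), they are also nonnegative, and hence zero. Writing $x=(\tilde a,\tilde b)$, with premia $\tilde s_{ij}$,
$$\sum_{i\ne j}w_{ij}\varphi'(\tilde s_{ij})(\tilde s_{ij}-s^\ddagger)=\sum_i(\tilde a_i-s^\ddagger)G_i^a(x)+\sum_j\tilde b_jG_j^b(x)=0.$$
Each term on the left is negative unless $\tilde s_{ij}=s^\ddagger$. So all premia at $x$ equal $s^\ddagger$, and all premia at $m$ exceed it. This gives $\Phi(m)<\Phi(x)$, a contradiction.

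The skew map is therefore injective on $\mathcal E$. By (4), $\mathcal E$ is a closed subset of $Q$. A continuous injection from a compact set into $\mathbb R^n$ is a homeomorphism onto its image.

*Step 5 (existence in (iii)).* Fix $d$ as in the statement. For $u\in\prod_i[0,s^\ddagger/2-|d_i|]$, set
$$a_i=d_i^++u_i,\qquad b_i=d_i^-+u_i.$$
The skew is $d$, all margins are at most $s^\ddagger/2$, and all premia are at most $s^\ddagger$.

If $u_i=0$, we use $H(s_{ij})\le H(a_i)$ and $H(s_{ji})\le H(b_i)$ to get
$$R_i\le W_i^a\varphi(d_i^+)+W_i^b\varphi(d_i^-)\le\kappa_i.$$
If $u_i=s^\ddagger/2-|d_i|$, then $a_i=s^\ddagger/2-d_i^-$ and $b_i=s^\ddagger/2-d_i^+$, so
$$R_i\ge H(s^\ddagger)\big(W_i^aa_i+W_i^bb_i\big)=\bar\kappa_i-H(s^\ddagger)\big(W_i^ad_i^-+W_i^bd_i^+\big)\ge\kappa_i.$$
By (PM), some $u$ gives $R_i=\kappa_i$ for all $i$. Since no premium exceeds $s^\ddagger$, all marginal revenues are nonnegative, and (4) holds.

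*Step 6 (consequences in (iii)).* At $d=0$, both inequalities in (5) are strict, so they hold on a cube centered at $0$. By (ii), $\mathcal E$ is homeomorphic to a subset of $\mathbb R^n$ with nonempty interior, and so has topological dimension $n$.

The affine map (1) sends $\mathbb R^n$ onto the hyperplane $\sum_i\pi_i=1$, and sends $d=0$ to an interior point of the simplex. This gives the claim about displays.

By (T), configurations with equal premia have skews that differ by a multiple of $\mathbf 1$. On the slice $d_n=0$ of the cube, the premium matrix is therefore an injective function of $d$. It is continuous by (ii), so it embeds this $(n-1)$-cube.

*Step 7 (part (iv)).* By (T), only the translates $m^c=(a+c\mathbf 1,b-c\mathbf 1)$ have the same switch prices as $m$. A translate has the same volumes and marginal revenues as $m$, and
$$R_i(m^c)=\kappa_i+c\,(V_i^a-V_i^b).$$
If $m$ is not balanced, zero profit forces $c=0$.

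If $m$ is balanced and $m^c\ge0$, only the cap in (4) remains to be checked. A margin of $m^c$ above $s^\ddagger$ would put every premium involving that leg in $(s^\ddagger,2s^\ddagger]$. The leg's marginal revenue would then be negative, contrary to (4) for $m$. Hence $m^c\in\mathcal E$. ∎

### A.5 Proof of Theorem 2

*Step 1 (the threshold).* Every stable $m$ satisfies $n\kappa=\Phi(m)\le n\bar\kappa$, with equality only if all premia equal $s^\ddagger$. So $\mathcal E$ is empty when $\kappa>\bar\kappa$. When $\kappa\le\bar\kappa$, (4) gives $\Gamma\subseteq\mathcal E$. By (T), a nonnegative vector whose premia all equal $s^*$ lies in $\Gamma$. Hence $\mathcal E=\Gamma$ when $\kappa=\bar\kappa$. From now on, let $\kappa<\bar\kappa$.

*Step 2 (part (i)).* Concavity on $[0,s^\ddagger]$ gives $\varphi(s^*)\ge(s^*/s^\ddagger)\varphi(s^\ddagger)$, that is, $s^*\le s^\ddagger\kappa/\bar\kappa$. It follows that $\rho\le s^\ddagger/2$, and that $\rho=s^*$ when $\kappa\le\bar\kappa/2$. In the uniform market, (5) reads
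$$\varphi(|d_i|)\le\varphi(s^*),\qquad \kappa\le\bar\kappa\big(1-|d_i|/s^\ddagger\big).$$
Both hold when $|d_i|\le\rho$. Theorem 1(ii)–(iii) now gives (i).

*Step 3 (part (ii)).* Points of $\Gamma$ are balanced. Conversely, let $m\in\mathcal E$ be balanced, and choose $i$ with the largest skew. For every $j\ne i$,
$$s_{ij}-s_{ji}=d_i-d_j\ge0.$$
If one of these inequalities were strict, we would have $V_i^a<V_i^b$. So all skews equal a common value $d_0$.

The translate with $c=-d_0/2$ has both margins of each book $k$ equal to $(a_k+b_k)/2\ge0$. It is stable by Theorem 1(iv), and its skew is zero. By Theorem 1(ii), it coincides with the point of $\Gamma$ whose margins all equal $s^*/2$. Hence $m\in\Gamma$.

Theorem 1(iv) now shows that every point of $\mathcal E\setminus\Gamma$ is determined by its switch prices. Choose a closed $n$-cube in $[-\rho,\rho]^n$ that misses the line $\mathbb R\mathbf 1$. The map from skews to premium matrices is continuous and injective on this cube, so it embeds the cube.

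*Step 4 (part (iii)).* Given $\pi$, put $d_i=2\pi_i-\max_k\pi_k-\min_k\pi_k$. Then $|d_i|\le\rho$, so $d$ is the skew of a stable configuration. With $p_i=1/n$, formula (1) shows that its display is $\pi$.

*Step 5 (part (iv)).* By zero profit, the average of $\varphi(s_{ij})$ over all directions equals $\varphi(s^*)$. For every $s\ge0$,
$$\varphi(s)\le\varphi(s^*)+\varphi'(s^*)(s-s^*),$$
with equality only at $s^*$. On $[0,s^\ddagger]$ this follows from strict concavity. Beyond $s^\ddagger$, the left side is nonincreasing and the right side increases, since $\varphi'(s^*)>0$. Averaging over directions gives the premium bound.

For surplus, let $S(s)=\int_s^{\bar y}H$ and $\lambda=1/(1-s^*h(s^*))>0$, with $h$ as in §A.2. The derivative of $S+\lambda\varphi$ is
$$H(s)\big[\lambda(1-sh(s))-1\big],$$
which is positive on $[0,s^*)$ and negative on $(s^*,\bar y)$. Thus $S(s_{ij})+\lambda\varphi(s_{ij})\le S(s^*)+\lambda\varphi(s^*)$. Averaging cancels the revenue terms and gives the surplus bound.

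In both bounds, equality requires every premium to equal $s^*$, which means $m\in\Gamma$. ∎

### A.6 Proof of Proposition 1

*Step 1 (choice of $\alpha$).* At $\alpha=s^\ddagger/2$, the sum $\varphi'(2\alpha)+\varphi'(3\alpha/2)$ equals $\varphi'(3s^\ddagger/4)>0$. By continuity, we can fix $\alpha\in(s^\ddagger/2,\,2s^\ddagger/3)$ at which it is still positive.

*Step 2 (zero profit).* Use the margins of §1.1, with $\beta\in[0,\alpha/2]$. The premia are
$$s_{12}=2\alpha,\qquad s_{21}=0,\qquad s_{13}=s_{32}=\alpha+\beta,\qquad s_{23}=s_{31}=\beta.$$
The revenues are
$$R_1=R_2=w\alpha\big[H(2\alpha)+H(\alpha+\beta)\big],\qquad R_3=2w\beta\big[H(\beta)+H(\alpha+\beta)\big].$$
At $\beta=0$, we have $R_3<R_1$. At $\beta=\alpha/2$, we have $R_3>R_1$ because $H(\alpha/2)>H(2\alpha)$. Choose $\beta\in(0,\alpha/2)$ with $R_3=R_1$, and let $\kappa>0$ be the common value. Since $s_{21}\ne s^\ddagger$, we have $3\kappa=\Phi(m)<3\bar\kappa$.

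*Step 3 (stability).* All margins are below $s^\ddagger$. Every premium other than $s_{12}$ is below $3\alpha/2<s^\ddagger$, so the four marginal revenues that do not involve $s_{12}$ are positive. By Lemma 2(ii), the other two satisfy
$$G_1^a=G_2^b=w\big[\varphi'(2\alpha)+\varphi'(\alpha+\beta)\big]\ge w\big[\varphi'(2\alpha)+\varphi'(3\alpha/2)\big]>0.$$
Theorem 1(i) shows that the configuration is stable. ∎

### A.7 Proof of Proposition 2

*Step 1 (existence).* Fix $\theta\in[0,1]^n$. For $r\in[0,T]^n$, set $a_i=\theta_ir_i$ and $b_i=(1-\theta_i)r_i$. These quotes are feasible, and all premia are at most $2T$.

If $r_i=0$, then $R_i=0<\kappa_i$. If $r_i=T$, then (6) gives $R_i>\kappa_i$. By (PM), there is a zero-profit vector $m(\theta)$ of this form, and it has $0<r_i<T$ for all $i$. Every direction's revenue is increasing on $[0,2T]$, so (2) holds and $m(\theta)$ is stable.

*Step 2 (uniqueness).* Let $m$ be any stable configuration with shares $\theta$, and put $x=\min\{m,m(\theta)\}$. On each book the two margin pairs are proportional, so $x$ agrees there with one of them. By (M), $\Phi(x)\ge\sum_i\kappa_i$. Thus $x$ maximizes $\Phi$ both on $[0,m]$ and on $[0,m(\theta)]$.

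All margins of $x$ are below $T$, so a small increase in any one of them strictly raises $\Phi$. No such increase can stay inside either box. Hence $m=x=m(\theta)$.

*Step 3 (homeomorphism).* Every stable configuration has $r_i>0$, because $\kappa_i>0$. So $m\mapsto\theta$ is well defined and continuous on $\mathcal E$, and Steps 1 and 2 make it a bijection onto $[0,1]^n$. Those steps also show that
$$\mathcal E=\{m\in[0,T]^{2n}:R_i(m)=\kappa_i\text{ for all }i\},$$
since every vector on the right is feasible and satisfies (2). This set is compact, so the bijection is a homeomorphism. ∎

### A.8 Proof of Corollary 1

Since $2\varphi(s^*)<\varphi(s^\ddagger)$, the number $T_0$ is well defined. For any $T\in(T_0,s^\ddagger/2]$,
$$T(n-1)wH(2T)=\tfrac12(n-1)w\varphi(2T)>(n-1)w\varphi(s^*)=\kappa.$$
Lemma 2 and Assumption 1(ii) give the remaining hypotheses of Proposition 2. Hence $\mathcal E$ is homeomorphic to $[0,1]^n$. Letting $T\downarrow T_0$ shows that $r_i\le T_0$ throughout $\mathcal E$.

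*Part (i).* The set $\mathcal E$ is compact and connected, so the range of $s_{ij}$ is a closed interval contained in $[0,2T_0]$. The choice $\theta_i=0$, $\theta_j=1$ gives $s_{ij}=0$.

If $\theta_i=1$, then $\kappa=R_i\le(n-1)w\varphi(a_i)$, so $a_i\ge s^*$. Likewise, $\theta_j=0$ gives $b_j\ge s^*$. Making both choices gives $s_{ij}\ge2s^*$.

*Part (ii).* The first claim is Theorem 2(iii) with $\rho=s^*$. For the second, (1) gives
$$\pi_i-\pi_j=\tfrac12(d_i-d_j)\le\tfrac12(r_i+r_j)\le T_0.$$

*Part (iii).* The definition of $T_0$ gives $T_0/s^*=H(s^*)/H(2T_0)$. Both $s^*$ and $T_0$ tend to zero with $\kappa$, and $H$ is continuous with $H(0)>0$. The ratio therefore tends to one. ∎
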